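\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\sc The Memory Needed for Near-Optimal Detection\\ of a Rise in the Claim Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Claims reach an insurer as a compound Poisson process. At an unobservable exponential time with hazard rate $\lambda$, their rate rises from $\mu$ to a random value whose prior has compact support in $(\mu,\infty)$, and their size distribution may change as well. We ask how many bits a detector must carry from one claim to the next in order to come within $\eps$ of the minimal Bayes risk, as $\eps\to0$. Suppose that the support lies above $\mu+\lambda$ and that the delay cost is small. For every such prior the answer is $\log(1/\eps)$ times an effective number of atoms, which is read off from the orthogonal polynomials of the prior; this holds up to constant factors and up to replacing $\eps$ by a fixed power. For a prior with a density the order is $\log^2(1/\eps)$. If in addition only the rate changes, this order persists up to a critical delay cost, where it drops to $\log^{3/2}(1/\eps)$. For all delay costs and hazard rates, a prior supported on $k$ points needs $\frac k2\log_2(1/\eps)+O(1)$ bits, and no prior with infinite support can be handled with $O(\log(1/\eps))$ bits.
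\end{abstract}

\section{Introduction}

An insurer who receives claims of sizes $Y_1,Y_2,\dots$ at times $\sigma_1<\sigma_2<\cdots$ has paid
\[
X_t=\sum_{\sigma_i\le t}Y_i
\]
by time $t$. The premium is set on the assumption that the $\sigma_i$ form a Poisson process with rate $\mu$ and that the sizes are independent with law $\beta_0$. Suppose that at an unobservable time $\theta$, exponentially distributed with rate $\lambda$, the arrival rate becomes $\Lambda$ and the size law becomes $\beta_1$. The new rate is independent of $\theta$, and only its prior $\gamma$ is known. To decide when to change the premium, the insurer looks for a stopping time $\tau$ of the claim record with small Bayes risk
\begin{equation}\label{eq:risk}
R_\tau\triangleq\P\{\tau<\theta\}+c\,\E(\tau-\theta)^+ .
\end{equation}
This is the problem of Bayraktar and Poor \cite{bp}, with no prior mass at $\theta=0$. As in their main example, we let the rate move only upward. Throughout the paper $\gamma$ is carried by an interval $I=[\nu_-,\nu_+]$ with $\mu<\nu_-<\nu_+<\infty$.

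For a known new rate, the simple Poisson problem was solved by Peskir and Shiryaev \cite{ps02}, and the compound problem by Gapeev \cite{gapeev} for exponential claims and by Dayanik and Sezer \cite{ds} in general. A random new rate was introduced by Bayraktar, Dayanik and Karatzas \cite{bdk}. Both \cite{bdk} and \cite{bp} obtain an infinite dimensional sufficient statistic, observe that it reduces to $k$ dimensions when $\gamma$ consists of $k$ atoms, and then study the case $k=2$. This leaves open whether the dimension is a real obstacle. The insurer makes a single decision and is content with nearly minimal risk, so it might be able to forget almost all of the statistic.

We measure the obstacle in a way that does not depend on any choice of coordinates. Let $M(\eps)$ be the least number of memory states with which a detector can come within $\eps$ of the minimal risk. The detector may compute without limit and may read the time since the last claim. Only what it carries from one claim to the next is counted. The model is fixed and $\eps\to0$. We prove the following.

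\begin{enumerate}
\item Let $k(\eps)$ be the least degree at which the suitably scaled monic orthogonal polynomial of $\gamma$ has norm at most $\eps$. If $\nu_->\mu+\lambda$ and $c$ is below an explicit level, then
\[
C^{-1}k(\eps^{1/C})\log(1/\eps)\le\log M(\eps)\le C\,k(\eps^{C})\log(1/\eps).
\]
No regularity of $\gamma$ is needed. If $\gamma$ has a density, both sides have order $\log^2(1/\eps)$.

\item If $\gamma$ has a density, $\nu_->\mu+\lambda$ and $\beta_1=\beta_0$, there is a critical cost $c^*\in(0,\infty)$ such that $\log M(\eps)$ has order $\log^2(1/\eps)$ for $c<c^*$ and order $\log^{3/2}(1/\eps)$ for $c\ge c^*$. In both phases the order is attained by storing the rounded claim times. Thus no summary of the record saves more than a constant factor in the number of bits.

\item For all $c$ and $\lambda$, the ratio $\log M(\eps)/\log(1/\eps)$ converges to half the number of points in the support of $\gamma$. Hence polynomially many states suffice if and only if the support is finite. This is a quantitative converse to Corollary~3.1 of \cite{bp}.
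\end{enumerate}

These results concern accuracy at fixed costs. In the limit of rare false alarms, mixture rules are first-order optimal \cite{tart}, and Lorden and Pollak \cite{lp} obtain second-order optimality with a fixed number of real registers. Inference with finitely many states goes back to Hellman and Cover \cite{hc}; see \cite{bos} for a survey. For partially observed control, near-optimal finite controllers are constructed in \cite{syl,ky,kby}, and Kutay, Eryilmaz and Shroff \cite{kes} derive lower bounds from Fano's inequality. We know of no earlier result that gives the order of $\log M(\eps)$ for a disorder problem with a continuous prior.

Our upper bounds combine familiar ideas: affine majorants of a concave value function \cite{ss}, Dudley's approximation of convex bodies \cite{dudley}, and moment matching for mixtures \cite{gv}. Comparing a finite memory with a quantizer, as we do for the lower bounds, is also an old device \cite{hellman}. The main work is to show that the value function is curved in every relevant direction of an infinite dimensional space, although the free boundary is unknown and smooth fit can fail in such problems \cite{bdk}. We do this by sliding a single claim in time and using only the monotonicity of the optimal alarm.

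Section~\ref{sec:ref} rewrites the risk under a reference measure, and Section~\ref{sec:value} collects the properties of the value function. Section~\ref{sec:main} defines detectors and states the theorems. The upper bounds are proved in Section~\ref{sec:upper}, the curvature estimates in Section~\ref{sec:curv}, and the lower bounds in Section~\ref{sec:lower}.

\section{A Reference Measure and a Function-Valued Statistic}\label{sec:ref}

Under the reference measure $\P_0$ the claims have rate $\mu$ and size law $\beta_0$ at all times. We assume that $\beta_0$ and $\beta_1$ are equivalent and put $r\triangleq d\beta_1/d\beta_0$. For $\nu\in I$ let
\[
\rho(\nu)\triangleq\nu/\mu,\qquad a(\nu)\triangleq\nu-\mu-\lambda,\qquad
Z_t(\nu)\triangleq e^{-(\nu-\mu)t}\prod_{\sigma_i\le t}\rho(\nu)r(Y_i),
\]
and write $\rho_\pm=\rho(\nu_\pm)$, $a_\pm=a(\nu_\pm)$. On the $\sigma$-field $\mathcal F_t$ generated by the record up to time $t$, $Z_t(\nu)$ is the density of the law $\P^\nu$ under which the claims have rate $\nu$ and size law $\beta_1$.

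Products and inequalities between functions on $I$ are pointwise. We write $\av f=\int f\,d\gamma$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\gamma$, and $\|\cdot\|_\infty$ is the supremum over $I$. Let $\K$ be the cone of nonnegative continuous functions on $I$. For $\phi\in\K$ define the $\K$-valued Markov process
\begin{equation}\label{eq:Phi}
\Phi^\phi_t\triangleq e^{\lambda t}Z_t\,\phi+\int_0^t\lambda e^{\lambda(t-s)}\frac{Z_t}{Z_s}\,ds .
\end{equation}
A claim of size $y$ multiplies it by $\rho\,r(y)$. Between claims it follows the flow
\[
x(t,\phi)\triangleq e^{-at}\phi+\lambda\int_0^te^{-as}\,ds .
\]
If $\nu_->\mu+\lambda$, then $x(t,\phi)=m+e^{-at}(\phi-m)$ reverts to the level $m\triangleq\lambda/a$. The sufficient statistics of \cite{bp} are the moments $\av{(\nu-\mu)^j\Phi^0_t}$, and $\av{\Phi_t^0}$ is the posterior odds of $\{\theta\le t\}$.

Conditioning on $(\theta,\Lambda)$ gives $\P\{\tau<\theta\}=\E_0e^{-\lambda\tau}$ and $\E(\tau-\theta)^+=\E_0\int_0^\tau e^{-\lambda t}\av{\Phi^0_t}dt$. Hence, as in \cite[Section 3]{bp},
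\begin{equation}\label{eq:J}
R_\tau=1+cJ(0,\tau),\qquad
J(\phi,\tau)\triangleq\E_0\int_0^\tau e^{-\lambda t}g(\Phi_t^\phi)\,dt,\qquad
g(\phi)\triangleq\av\phi-\frac\lambda c .
\end{equation}
Since $\E_0\int_0^\tau Z_t(\nu)dt=\E^\nu\tau$, the cost is affine in the initial state:
\begin{equation}\label{eq:affine}
J(\phi,\tau)=J(0,\tau)+\int\phi(\nu)\,\E^\nu\tau\,\gamma(d\nu).
\end{equation}

Because $\int r\,d\beta_0=1$, we can fix $\bar r\ge1$ with $\beta_0\{1\le r\le\bar r\}>0$. We take $\bar r=1$ if $\beta_1=\beta_0$. A claim of size $y$ is called \emph{moderate} if $1\le r(y)\le\bar r$.

The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. They depend only on $\mu,\lambda,c,\beta_0,\beta_1,\bar r,I$ and $\gamma$. The symbol $\asymp$ means equality up to such constants for all small $\eps$.

\section{Properties of the Value Function}\label{sec:value}

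Define
\[
V(\phi)\triangleq\inf_\tau J(\phi,\tau),\qquad
\tau_\phi\triangleq\inf\{t\ge0:V(\Phi^\phi_t)=0\},\qquad
N_\phi(\nu)\triangleq\E^\nu\tau_\phi .
\]
The minimal risk is $R^*\triangleq1+cV(0)$.

Put $\nu^*=\max(\nu_+,\mu+\lambda)$ and $B=\nu^*/c$, and choose $n_0\ge1$ with $\lambda e^{-2\|a\|_\infty}\rho_-^{n_0}\ge B$. A \emph{burst} is a time interval of length two with no claim in its first half and exactly $n_0$ claims, all moderate, in its second half. At the end of a burst the statistic is at least $B$ on all of $I$, whatever it was at the start.

\begin{lemma}\label{lem:V}
There is a constant $K$, independent of $\gamma$, with the following properties.
\begin{enumerate}
\item[(i)] $V$ is concave and nondecreasing, $-1/c\le V\le0$, and $|V(\phi)-V(\phi')|\le K\|\phi-\phi'\|_1$. Moreover $V(\phi)<0$ if $\av\phi<\lambda/c$, and $V(\phi)=0$ if $\av\phi\ge B$.
\item[(ii)] For every stopping time $\sigma$,
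\begin{equation}\label{eq:dpp}
V(\phi)\le\E_0\Big[\int_0^\sigma e^{-\lambda t}g(\Phi^\phi_t)\,dt+e^{-\lambda\sigma}V(\Phi^\phi_\sigma)\Big],
\end{equation}
with equality if $\sigma\le\tau_\phi$. In particular $\tau_\phi$ is optimal.
\item[(iii)] $\tau_\phi$ and $N_\phi$ are nonincreasing in $\phi$, $0\le N_\phi\le K$, and
\begin{equation}\label{eq:super}
V(\phi')\le V(\phi)+\av{N_\phi(\phi'-\phi)},\qquad\phi,\phi'\in\K .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Concavity, monotonicity and the bounds follow from (\ref{eq:J}) and (\ref{eq:affine}). If $\av\phi<\lambda/c$, then $J(\phi,t\wedge\sigma_1)<0$ for small $t$.

Every stopping time satisfies $\tau\wedge\sigma_1=t\wedge\sigma_1$ for some constant $t\in[0,\infty]$ (see \cite[Lemma A.1]{bdk}). Therefore
\[
\E^\nu\tau\ge(1-e^{-\nu^*t})/\nu^*,\qquad
cJ(0,\tau)\ge-\E_0(1-e^{-\lambda\tau})\ge-(1-e^{-\nu^*t}).
\]
By (\ref{eq:affine}), $V(\phi)=0$ when $\av\phi\ge B$.

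Let $T_B$ be the first time at which $\av{\Phi^0_t}\ge B$. The intervals $[2j,2j+2]$ are bursts independently, with a $\P^\nu$-probability that is bounded below on $I$. So $\E^\nu T_B\le K$, with $K$ independent of $\nu$ and $\gamma$. Since $V(\Phi^\phi_{T_B})=0$, the strong Markov property shows that replacing $\tau$ by $\tau\wedge T_B$ does not increase $J(\phi,\tau)$. Thus $V$ is an infimum of affine functions with slopes in $[0,K]$, which proves (i).

The accumulated cost is continuous in time, and its total variation up to $T_B$ has expectation at most $B/\lambda+K\av\phi+1/c$. The function $V$ is continuous on the separable space $\K$. Part (ii) is then the standard martingale characterization of the value of an optimal stopping problem \cite[Section 2]{ps06}.

Finally, $\phi\le\phi'$ implies $V(\Phi^\phi_t)\le V(\Phi^{\phi'}_t)\le0$, so $\tau_{\phi'}\le\tau_\phi\le T_B$. Inequality (\ref{eq:super}) is $V(\phi')\le J(\phi',\tau_\phi)$ combined with (\ref{eq:affine}).
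\end{proof}

\section{Detectors with Finite Memory}\label{sec:main}

A \emph{detector} consists of a finite set of states, an initial state, a timer $d(q)\in[0,\infty]$ for each state $q$, and a Borel update map. Suppose that it enters state $q$ at time $0$ or at a claim. If no claim arrives in the next $d(q)$ units of time, it sounds the alarm. If a claim of size $y$ arrives after time $s\le d(q)$, it moves to a state determined by $(q,s,y)$. The optimal rule has this form, with the infinite state space $\K$ and the timer
\[
t^*(\phi)\triangleq\inf\{t\ge0:V(x(t,\phi))=0\}.
\]
Let $M(\eps)$ be the least number of states of a detector with $R_\tau\le R^*+\eps$.

The reduction to $k$ dimensions in \cite{bdk,bp} uses a polynomial of degree $k$ that vanishes on the support of $\gamma$. We measure how nearly such a polynomial exists. With $|I|=\nu_+-\nu_-$ and $h_0=1$, put
\[
h_k\triangleq\min_{\nu_1,\dots,\nu_k\in I}\Big\|\prod_{i=1}^k\frac{\nu-\nu_i}{|I|}\Big\|_2,
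\qquad k(\eps)\triangleq\min\{k\ge1:h_k\le\eps\}.
\]
The sequence $h_k$ is nonincreasing, $h_k\le2^{-k}$, and $h_k=0$ exactly when the support has at most $k$ points. When $h_k>0$, the minimizer is $|I|^{-k}$ times the monic orthogonal polynomial of degree $k$, whose zeros lie in $I$ \cite{szego}. We call $k(\eps)$ the \emph{effective number of atoms}.

\begin{lemma}\label{lem:h}
If $\gamma$ is not singular with respect to Lebesgue measure, then $h_k\ge C^{-k}$, and hence $k(\eps)\asymp\log(1/\eps)$.
\end{lemma}

\begin{proof}
The prior dominates a multiple of Lebesgue measure on some set $A$ of measure $|A|>0$. The average over $A$ of $\log|\nu-\nu_i|$ is at least $\log(|A|/2e)$. Sum over $i$ and apply Jensen's inequality.
\end{proof}

Our lower bound for general priors holds under the condition
\begin{equation}\label{eq:H}
\nu_->\mu+\lambda\qquad\text{and}\qquad V(\bar r\rho m)<0 .
\end{equation}
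It says that one moderate claim after a long quiet period does not set off the optimal alarm. Given the first inequality, Lemma~\ref{lem:V}(i) shows that the second holds whenever
\[
c\,\bar r\,\E\Big[\frac{\Lambda}{\Lambda-\mu-\lambda}\Big]<\mu .
\]

\begin{theorem}\label{thm:general}
Let $\gamma$ be any prior on $I$. There is a constant $C$ such that, for all small $\eps$,
\begin{equation}\label{eq:up}
\log M(\eps)\le C\,k(\eps^{C})\log(1/\eps),
\end{equation}
and, if (\ref{eq:H}) holds,
\begin{equation}\label{eq:low}
\log M(\eps)\ge C^{-1}k(\eps^{1/C})\log(1/\eps).
\end{equation}
In particular, if (\ref{eq:H}) holds and $\gamma$ is not singular, then $\log M(\eps)\asymp\log^2(1/\eps)$.
\end{theorem}

The next theorem shows that (\ref{eq:H}) cannot be dropped. When only the rate changes, it marks the exact boundary of the $\log^2$ phase.

\begin{theorem}\label{thm:phase}
Suppose that $\beta_1=\beta_0$ and that the prior $\gamma$ on $I$ is not singular.
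\begin{enumerate}
\item[(i)] If $\nu_->\mu+\lambda$, there is a number $c^*\in[\lambda/\av{\rho m},\,\nu_+/\av{\rho m}]$ such that (\ref{eq:H}) holds exactly for $c<c^*$, and
\[
\log M(\eps)\asymp
\begin{cases}
\log^2(1/\eps),&c<c^*,\\
\log^{3/2}(1/\eps),&c\ge c^*.
\end{cases}
\]
\item[(ii)] If $\P\{\Lambda\le\mu+\lambda\}>0$, then $\log M(\eps)\asymp\log^{3/2}(1/\eps)$ for every $c>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:atoms}
Let $c>0$ and $\lambda>0$ be arbitrary and let $\gamma$ be a prior on $I$. If its support has exactly $k$ points, then $M(\eps)\asymp\eps^{-k/2}$. If its support is infinite, then $\log M(\eps)/\log(1/\eps)\to\infty$.
\end{theorem}

\begin{remark}
For the two-point prior on $\{\mu+1,\mu+2\}$ studied in \cite{bp}, the number of states has order $1/\eps$ for all parameter values.

For an example between the finite and the continuous case, put mass $2^{-j}$ at $\nu_-+2^{-j}|I|$, $j\ge1$. Placing the $\nu_i$ at the first $k$ atoms gives $h_k\le2^{-k(k+1)/2}$, and Lagrange interpolation at the first $k+1$ atoms gives $h_k\ge2^{-Ck^2}$. So $k(\eps)\asymp\log^{1/2}(1/\eps)$, and $\log M(\eps)\asymp\log^{3/2}(1/\eps)$ under (\ref{eq:H}).
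\end{remark}

\section{Upper Bounds on the Memory}\label{sec:upper}

In this section $L=\log(1/\eps)$ and $\alpha=\mu/(\mu+\lambda)$, so that $\E_0e^{-\lambda\sigma_j}=\alpha^j$.

\subsection{Finitely Many Atoms}

\begin{lemma}\label{lem:layers}
For $1\le j<n$ let $\mathcal A_j$ be a finite family of continuous affine functions $\ell\ge V$ on $\K$ with $\min_{\ell\in\mathcal A_j}\ell\le V+\delta_j$. Then there is a detector with $2+\sum_j|\mathcal A_j|$ states whose alarm time satisfies $\tau\le\sigma_n$ and
\[
J(0,\tau)\le V(0)+\sum_{j=1}^{n-1}\alpha^j\delta_j+\alpha^n/c .
\]
\end{lemma}

\begin{proof}
Put $\mathcal A_n=\{0\}$ and $\delta_n=1/c$. The state after the $j$th claim is an element of $\mathcal A_j$, and the state in $\mathcal A_n$ has timer zero. Each earlier state $q$ is given a function $\phi_q\in\K$ and the timer $t^*(\phi_q)$, starting with $\phi_q=0$ for the initial state.

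On a claim $(s,y)$ in state $q$, the detector computes $\phi^+=\rho\,r(y)x(s,\phi_q)$ and moves to a member of the next family that is smallest at $\phi^+$. For $q'\in\mathcal A_{j+1}$, let $\pi_{q'}$ be the mass of the event that $q'$ is reached, under the measure $e^{-\lambda\sigma_{j+1}}d\P_0$. Let $\phi_{q'}$ be the average of $\phi^+$ over this event under the same measure. States of mass zero play no role.

The pair $(s,y)$ is independent of the past, and the dynamics are affine. By induction, $\phi_{q'}$ is therefore also the average of the true statistic $\Phi^0_{\sigma_{j+1}}$ over that event. Since $g$ is affine, the expected cost between consecutive claims can be computed as if the statistic restarted from $\phi_q$.

Put $S_0=V(0)$, $S_j=\sum_{q\in\mathcal A_j}\pi_qV(\phi_q)$ for $1\le j<n$, and $S_n=0$. By the equality case of (\ref{eq:dpp}), the expected cost between $\tau\wedge\sigma_j$ and $\tau\wedge\sigma_{j+1}$ (with $\sigma_0=0$) equals
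\[
S_j-\E_0\big[e^{-\lambda\sigma_{j+1}}V(\phi^+);\,\tau\ge\sigma_{j+1}\big].
\]
If $q'$ is the affine function $\ell$, then $V(\phi_{q'})\le\ell(\phi_{q'})$, and $\ell(\phi_{q'})$ is the average of $\ell(\phi^+)\le V(\phi^+)+\delta_{j+1}$. So the displayed cost is at most $S_j-S_{j+1}+\alpha^{j+1}\delta_{j+1}$. Sum over $j<n$.
\end{proof}

\begin{proposition}\label{prop:kup}
If the support of $\gamma$ has at most $k$ points and $\eps\le1/2$, then $M(\eps)\le(Ck/\eps)^{k/2}$. The detector can be chosen to stop after at most $CL$ claims. Here $C$ depends on neither $k$ nor $\gamma$.
\end{proposition}

\begin{proof}
Let the atoms be $\nu_i$, with masses $\gamma_i$. To each $\phi$ with $\av\phi<B$ attach the vectors $\mathbf x=(\gamma_i\phi(\nu_i))_i$ and $\mathbf n=(N_\phi(\nu_i))_i$. The points $\mathbf x-\mathbf n$ lie in a Euclidean ball of radius $B+K\sqrt k$. For $\delta\le1$, choose $\phi_1,\phi_2,\dots$ so that the $\mathbf x_j-\mathbf n_j$ form a maximal $\sqrt\delta$-separated set among these points. Let $\ell_j$ be the affine majorant (\ref{eq:super}) at $\phi_j$. By (\ref{eq:super}) at $\phi$,
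\[
\ell_j(\phi)-V(\phi)\le(\mathbf n_j-\mathbf n)\cdot(\mathbf x-\mathbf x_j)\le\tfrac14\big|(\mathbf x-\mathbf n)-(\mathbf x_j-\mathbf n_j)\big|^2,
\]
which is at most $\delta$ for some $j$. We add the zero function to cover the region $\av\phi\ge B$. By comparison of volumes, the resulting family has at most $(Ck/\delta)^{k/2}$ members.

Apply Lemma~\ref{lem:layers} with $\delta_j=\eps\alpha^{-j/2}$, where $n$ is the first index with $\eps\alpha^{-n/2}\ge1$. The errors and the numbers of states both form geometric series. They add up to at most $C\eps$ and $(Ck/\eps)^{k/2}$, respectively. It remains to replace $\eps$ by $\eps/C$.
\end{proof}

\subsection{General Priors}

\begin{proof}[Proof of (\ref{eq:up})]
Let $\gamma'$ be the $k$-point Gauss quadrature of $\gamma$, or $\gamma$ itself if $h_k=0$. It is a probability measure on $I$, and primes will denote the quantities computed from it. Markov's error formula for Gauss quadrature states that
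\[
\int f\,d\gamma-\int f\,d\gamma'=\frac{f^{(2k)}(\nu_0)}{(2k)!}\,|I|^{2k}h_k^2\qquad\text{for some }\nu_0\in I .
\]
If $f$ is entire, Cauchy's estimate bounds this by $h_k^2$ times the maximum of $|f|$ within distance $|I|$ of $I$.

For $\tau\le t$, take $f(\nu)=\E_0\int_0^\tau e^{-\lambda s}\Phi^0_s(\nu)ds$. Since $\E_0|Z_s(\nu)|=e^{(|\nu|-\operatorname{Re}\nu)s}$ for complex $\nu$, this function is entire and is at most $e^{Ct}$ in modulus on that set. Hence
\begin{equation}\label{eq:gauss}
|J(0,\tau)-J'(0,\tau)|\le e^{Ct}h_k^2\qquad\text{whenever }\tau\le t .
\end{equation}

Let $T=\lceil L/\lambda\rceil$. Bringing an alarm forward to a time not earlier than $T$ increases $J$ or $J'$ by at most $e^{-\lambda T}/c\le\eps/c$. Take the detector of Proposition~\ref{prop:kup} for $\gamma'$. Add a counter that sums the integer parts of the times between claims, and force the alarm when the counter plus the time since the last claim reaches $T$. This multiplies the number of states by at most $T+1$. A forced alarm does not come before time $T$, and the new alarm time $\tau$ is at most $T+CL$.

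Choose $k=k(\eps^{C})$ with $C$ so large that the right side of (\ref{eq:gauss}) is at most $\eps$ for $\tau$ and for $\tau_0\wedge T$. Then
\[
J(0,\tau)\le J'(0,\tau)+\eps\le J'(0,\tau_0\wedge T)+C\eps\le V(0)+C\eps .
\]
Since $k\le CL$, the logarithm of the number of states is at most $CkL$. Replacing $\eps$ by $\eps/C$ gives (\ref{eq:up}).
\end{proof}

\subsection{Storing the Claim Times}

\begin{proposition}\label{prop:record}
Let $\beta_1=\beta_0$. A detector that stores the rounded times between claims attains excess risk $\eps$ with $O(L^2)$ bits. It does so with $O(L^{3/2})$ bits if $\nu_->\mu+\lambda$ and $V(\rho m)=0$, and also if $\P\{\Lambda\le\mu+\lambda\}>0$.
\end{proposition}

\begin{proof}
Let $T=L/\lambda$, and fix $n\ge1$ and $\delta\le1/n$. The detector records the first $n$ times between claims to precision $\delta$, and stops at the latest at $\sigma_{n+1}$. After the $j$th claim, $0\le j\le n$, its timer is $T\wedge t^*(\hat\phi)$. Here $\hat\phi$ is the pointwise maximum of $\Phi^0_{\sigma_j}$ over the closed cube of histories compatible with the record. There are at most $(T/\delta+2)^{n+1}$ states.

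By monotonicity the alarm time satisfies $\tau\le\tau_0$, so (\ref{eq:dpp}) gives
\[
J(0,\tau)-V(0)=\E_0\big[e^{-\lambda\tau}|V(\Phi^0_\tau)|\big].
\]
Since $a>-\lambda$, the derivatives of $\Phi^0_{\sigma_j}$ with respect to the times between claims are bounded by $C^ne^{\lambda\sigma_j}$. When the alarm is caused by $t^*(\hat\phi)$, the Lipschitz property of $V$ therefore bounds the integrand by $C^n\delta$. Adding the two other causes of an alarm, we get
\begin{equation}\label{eq:record}
J(0,\tau)-V(0)\le C^n\delta+\frac\eps c+\frac1c\,\E_0\big[e^{-\lambda\sigma_{n+1}};\,\sigma_{n+1}<\tau_0\big].
\end{equation}
The expectation is at most $\alpha^{n+1}$. Taking $n=O(L)$ and $\delta=\eps^C$ proves the first assertion.

In the two special cases, there is a constant $t_0$ such that at most one claim falls in $(t_0,\tau_0)$. In the first case choose $t_0$ with $\rho_-(1-e^{-a_-t_0})\ge1$. As $\Phi^0_t\ge x(t,0)=m(1-e^{-at})$, the first claim after $t_0$ lifts the statistic to at least $m$. It then stays at least $m$, and the next claim lifts it to at least $\rho m$, where $V=0$. In the second case $\av{\Phi^0_t}\ge\lambda t\,\P\{\Lambda\le\mu+\lambda\}$, so $\tau_0$ is bounded.

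On $\{\sigma_{n+1}<\tau_0\}$ we thus have $\sigma_n\le t_0$. By (\ref{eq:Phi}), for each $i\le n$,
\[
B>\av{\Phi^0_{\sigma_n}}\ge\lambda\sigma_i\,e^{-\|a\|_\infty t_0}\rho_-^{\,n-i},
\]
so $\sigma_i\le C\rho_-^{\,i-n}$. The density of $(\sigma_1,\dots,\sigma_n)$ is at most $\mu^n$, whence
\[
\P_0\{\sigma_{n+1}<\tau_0\}\le C^n\rho_-^{-n(n-1)/2}.
\]
So $n=O(\sqrt L)$ suffices in (\ref{eq:record}).
\end{proof}

\section{Curvature of the Value Function}\label{sec:curv}

The price of confusing two states is measured by
\[
G(\phi,\phi')\triangleq2V\Big(\frac{\phi+\phi'}2\Big)-V(\phi)-V(\phi')\in[0,2/c].
\]
Indeed, by (\ref{eq:affine}), every stopping time $\tau$ satisfies
\begin{equation}\label{eq:common}
[J(\phi,\tau)-V(\phi)]+[J(\phi',\tau)-V(\phi')]\ge G(\phi,\phi').
\end{equation}
This price can be bounded below by following the two states forward. Suppose that $V(\psi)<0$, and that $\Phi^\phi,\Phi^{\phi'}\le\psi$ throughout $[0,t]$ on an event $E\in\mathcal F_t$. Then
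\begin{equation}\label{eq:prop}
G(\phi,\phi')\ge e^{-\lambda t}\,\E_0\big[G(\Phi^\phi_t,\Phi^{\phi'}_t);\,E\big].
\end{equation}
To see this, use (\ref{eq:dpp}) with $\sigma=t\wedge\tau_{(\phi+\phi')/2}$ at $\phi$, at $\phi'$ and, with equality, at their midpoint. The running costs cancel, $G$ is nonnegative, and $\sigma=t$ on $E$.

We work near one of two base points $p$, each with its own ceiling $\psi$.

\smallskip
\noindent\emph{The base point $p=0$.} Take $\psi\equiv\lambda/2c$. A path that starts at $\phi$, lasts for a time $t\le1$ and contains $j$ claims, all moderate, stays below
\begin{equation}\label{eq:small}
C^{j+1}(\|\phi\|_\infty+t).
\end{equation}

\noindent\emph{The base point $p=m$, under (\ref{eq:H}).} Take $\psi=(1+\eta_0)\bar r\rho m$, with $\eta_0\in(0,1)$ so small that $V(\psi)<0$. Fix $b\ge2+1/\nu_-$ with $e^{-a(b-1)}\psi\le\eta_0m$. The flow preserves the sets $\{\phi\le\psi\}$ and $\{\phi\le(1+\eta_0)m\}$, and carries the first into the second in time $b-1$. A moderate claim maps the second into the first. Call a path \emph{sparse} if each of its claims is moderate and is preceded by at least $b-1$ units of time without claims. Then a sparse path that starts below $\psi$ stays below $\psi$.

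\subsection{Curvature in One Direction}

\begin{lemma}\label{lem:strict}
Let $\phi<\phi'$ everywhere on $I$. Suppose there are times $0<s_1<\dots<s_{n_0}<t$ such that $\Phi^\phi\le\psi$ on $[0,t]$ whenever the claims in $[0,t]$ are moderate and occur at $s_1,\dots,s_{n_0}$. Then $\inf_I(N_\phi-N_{\phi'})>0$.
\end{lemma}

\begin{proof}
Fix $n_0$ moderate sizes, and let $\mathcal U$ be the open convex set of all $(s_1,\dots,s_{n_0},t)$ with $0<s_1<\dots<s_{n_0}<t$. Each point of $\mathcal U$ determines a path of $\Phi^\phi$ on $[0,t]$ made of $n_0+1$ arcs. Let $f$ be the maximum of $V$ over these arcs, end points included. The function $f$ is continuous on $\mathcal U$, negative at the given point, and zero at a burst. So the open set $\{f<0\}$ has a boundary point in $\mathcal U$. There $f=0$, and some state $\chi$ on the arcs has $V(\chi)=0$.

Along these paths $\Phi^{\phi'}-\Phi^\phi\ge e^{-\|a\|_\infty t}\min(\phi'-\phi)$. Hence, at all points of $\mathcal U$ close to the boundary point, the path from $\phi'$ exceeds $\chi$ at some time before $t$. Those of them with $f<0$ form a nonempty open set on which $\tau_{\phi'}<t\le\tau_\phi$. Integrating over the claim times and sizes gives $\P_0\{\tau_{\phi'}<\tau_\phi\}>0$. Finally,
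\[
N_\phi-N_{\phi'}=\E_0\int_{\tau_{\phi'}}^{\tau_\phi}Z_t\,dt\ge\E_0\int_{\tau_{\phi'}}^{\tau_\phi}\min_IZ_t\,dt>0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:curv}
Let $p=0$, or assume (\ref{eq:H}) and let $p=m$. There are $\delta_0>0$ and a Borel function $w$ on $I$, with $0<\inf w\le\sup w<\infty$, such that the following holds. If $\phi,\phi'\in\K$ are within $\delta\le\delta_0$ of $p$ in the supremum norm and $\Delta=\phi-\phi'$, then
\begin{equation}\label{eq:curv}
|\av{w\Delta}|\le C\sqrt{G(\phi,\phi')}+C\delta\|\Delta\|_1 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: sliding one claim.} Consider the paths on $[0,t_1]$ with exactly one claim, at time $s$ and of moderate size $y$. The path from $p$ ends at
\[
z(s)=x\big(t_1-s,\rho\,r(y)x(s,p)\big),\qquad\text{and}\qquad z'(s)=\lambda(\rho\,r(y)-1)e^{-a(t_1-s)} .
\]
If $p=m$, take $t_1=1$ and $\delta_0\le\eta_0\min m$. If $p=0$, take $t_1$ and $\delta_0$ small and use (\ref{eq:small}). In both cases the paths from $p$, $\phi$ and $\phi'$ stay below $\psi$, and they can be continued below $\psi$ through $n_0$ further moderate claims. Uniformly in $s$ and $y$, we have $z\ge\kappa$, $\kappa\le z'\le C$ and $|z''|\le C$. In particular, Lemma~\ref{lem:strict} applies to $z(s)<z(s')$ whenever $s<s'$.

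Put $D=\rho\,r(y)e^{-at_1}$, $f=D\Delta/4$ and $\bar z(s)=z(s)+D\big(\frac{\phi+\phi'}2-p\big)$. The paths from $\phi$ and $\phi'$ end at $\bar z(s)\pm2f$. For small $\delta_0$, the function
\[
\Gamma_s(e)\triangleq2V(\bar z(s))-V(\bar z(s)+e)-V(\bar z(s)-e)
\]
is defined on a fixed ball $\|e\|_\infty\le\kappa$ that contains $2f$. It is nonnegative, even and convex. By (\ref{eq:prop}),
\begin{equation}\label{eq:step1}
\iint\Gamma_s(2f)\,ds\,\beta_0(dy)\le CG,\qquad G=G(\phi,\phi').
\end{equation}
Here and below, $s$ ranges over $[0,t_1]$ and $y$ over the moderate sizes.

\emph{Step 2: a mixed difference.} Let $v=\eta z'(s)$, where $0<\eta\le\eta_1$ and $\eta_1$ is a small constant. By convexity, both $\Gamma_s(v+f)$ and $\Gamma_s(v-f)$ lie between $0$ and $\frac12\Gamma_s(2v)+\frac12\Gamma_s(2f)$. Put
\[
U(s)=V(\bar z(s)),\qquad F(s)=V(\bar z(s)+f)-V(\bar z(s)-f).
\]
Since $V$ is Lipschitz and $z''$ is bounded, for $s\in[t_1/4,3t_1/4]$ we have
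\begin{align*}
\Gamma_s(v-f)-\Gamma_s(v+f)&=F(s+\eta)-F(s-\eta)+O(\eta^2),\\
\Gamma_s(2v)&=2U(s)-U(s+2\eta)-U(s-2\eta)+O(\eta^2).
\end{align*}
Let $0\le\chi\le1$ be a smooth function with support $[t_1/4,3t_1/4]$, symmetric about $t_1/2$, with $\chi'>0$ on $(t_1/4,t_1/2)$. Multiply both identities by $\chi$, integrate, and move the differences onto $\chi$. As $F$ and $U$ are bounded, the right sides become $-2\eta\int\chi'F\,ds+O(\eta^2)$ and $O(\eta^2)$. Therefore
\[
2\eta\Big|\int\chi'F\,ds\Big|\le\frac12\int\Gamma_s(2f)\,ds+C\eta^2 .
\]
Integrate over $y$, use (\ref{eq:step1}), and take $\eta=\eta_1\sqrt{cG/2}$, or let $\eta\to0$ if $G=0$. This gives
\begin{equation}\label{eq:step2}
\Big|\iint\chi'F\,ds\,\beta_0(dy)\Big|\le C\sqrt G .
\end{equation}

\emph{Step 3: linearization.} By (\ref{eq:super}),
\[
2\av{N_{\bar z(s)+f}\,f}\le F(s)\le2\av{N_{\bar z(s)-f}\,f}.
\]
The states $\bar z(s)\pm f$ are within $C\delta$ of $z(s)$, and $z'\ge\kappa$. So, for small $\delta_0$ and $s$ in the support of $\chi$, they lie between $z(s-C_1\delta)$ and $z(s+C_1\delta)$. The monotonicity of $N$ now gives
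\[
\big|F(s)-2\av{N_{z(s)}f}\big|\le2\big\langle(N_{z(s-C_1\delta)}-N_{z(s+C_1\delta)})\,|f|\big\rangle .
\]
For each $\nu$, the integral over the support of $\chi$ of the difference in parentheses telescopes, and is at most $2C_1K\delta$. Together with (\ref{eq:step2}), this proves (\ref{eq:curv}) with
\[
w\triangleq\frac12\iint D\,\chi'(s)N_{z(s)}\,ds\,\beta_0(dy).
\]
This function is bounded and does not depend on $\phi$ or $\phi'$. By symmetry,
\[
\int\chi'(s)N_{z(s)}\,ds=\int_{t_1/4}^{t_1/2}\chi'(s)\big(N_{z(s)}-N_{z(t_1-s)}\big)\,ds,
\]
so $\inf w>0$ by Lemma~\ref{lem:strict}.
\end{proof}

\subsection{Curvature in All Analytic Directions}

Assume (\ref{eq:H}), and let $\psi$ and $w$ be those of the base point $m$. A quiet period of length $t$ brings all states below $\psi$ within $Ce^{-a_-t}$ of $m$, and multiplies their differences by $e^{-at}$. By (\ref{eq:prop}) and (\ref{eq:curv}), for $\phi,\phi'\le\psi$, $\Delta=\phi-\phi'$ and $t\ge C$,
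\begin{equation}\label{eq:laplace}
|\av{we^{-at}\Delta}|\le Ce^{(\lambda+\mu)t/2}\sqrt{G(\phi,\phi')}+Ce^{-a_-t}S(t),
\qquad S(t)\triangleq\|e^{-at}\Delta\|_1 .
\end{equation}
Thus $G$ controls a Laplace transform of $\Delta$, up to an error term. We now invert this transform. Put $\zeta_0=1-e^{-a_+}$, fix $\zeta_1\in(\zeta_0,1)$, and define the compact set
\[
\mathcal D\triangleq\{\mu+\lambda-\log(1-\zeta):\ \zeta\in\mathbb C,\ |\zeta|\le\zeta_1\}.
\]

\begin{proposition}\label{prop:sep}
Assume (\ref{eq:H}). There are constants $C$ and $L_0$ such that the following holds for $L\ge L_0$. Let $\phi,\phi'\in\K$ lie below $\psi$. If $\Delta=\phi-\phi'$ extends to an entire function with $|\Delta|\le e^L$ on $\mathcal D$, and $\|\Delta\|_1\ge e^{-L}$, then $G(\phi,\phi')\ge e^{-CL}$.
\end{proposition}

\begin{proof}
Let $\eta\in(0,1)$ be a constant to be chosen.

We first find a time $T$ at which $e^{-aT}|\Delta|\,d\gamma$ is not concentrated where $\Delta$ is very small. Let $f(t)=t^{-1}\log S(t)$, and let $\pi_t$ be the probability measure $e^{-at}|\Delta|\,d\gamma/S(t)$. Its relative entropy with respect to $\gamma$ is nonnegative, which means that
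\[
\int\log|\Delta|\,d\pi_t\ge\log S(t)-tS'(t)/S(t)=-t^2f'(t).
\]
For $t\ge L\ge L_0$ we have $-1-a_+\le f(t)\le1$. So $tf'(t)$ cannot exceed $\eta$ on the whole interval $[L/\eta,\,e^{(2+a_+)/\eta}L/\eta]$. Take $T$ in this interval with $Tf'(T)\le\eta$. Jensen's inequality gives $\int|\Delta|\,d\pi_T\ge e^{-\eta T}$, that is,
\begin{equation}\label{eq:mass}
\av{e^{-aT}\Delta^2}\ge e^{-\eta T}S(T).
\end{equation}

Next we expand $\Delta$ in powers of $\zeta=1-e^{-a}$, which lies in $[0,\zeta_0]$ on $I$. The $j$th coefficient is at most $e^L\zeta_1^{-j}$ in modulus, and $1\le L\le\eta T$. Truncating the series, we obtain $P=\sum_{j=0}^{j_0}p_je^{-ja}$ with
\[
\|P-\Delta\|_\infty\le e^{-2\eta T},\qquad j_0\le C_1\eta T,\qquad\sum_j|p_j|\le e^{C_1\eta T},
\]
where $C_1$ does not depend on $\eta$. By (\ref{eq:mass}),
\[
\av{we^{-aT}P\Delta}\ge\big(e^{-\eta T}\inf w-e^{-2\eta T}\sup w\big)S(T).
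\]
On the other hand, (\ref{eq:laplace}) at the times $T,\dots,T+j_0$ gives
\[
\av{we^{-aT}P\Delta}\le Ce^{C_1\eta T}\Big(e^{(\lambda+\mu)(T+j_0)/2}\sqrt{G(\phi,\phi')}+e^{-a_-T}S(T)\Big).
\]
Fix $\eta$ with $(C_1+2)\eta\le a_-$. Both error terms are then at most $Ce^{-2\eta T}S(T)$. Since $\eta T\ge L_0$, they are absorbed by the main term when $L_0$ is large. Hence $\sqrt{G(\phi,\phi')}\ge e^{-CT}S(T)$. Finally, $S(T)\ge e^{-L-a_+T}$ and $T\le CL$.
\end{proof}

\section{Lower Bounds on the Memory}\label{sec:lower}

We examine a detector at a single claim, the $n$th. Put $\xi=\Phi^0_{\sigma_n}$ and $W=(\sigma_n,Y_1,\dots,Y_n)$. Under $\P_0$ and given $W$, the earlier claim times are uniformly distributed on their simplex. With $r_l=r(Y_l)$, differentiating (\ref{eq:Phi}) gives
\begin{equation}\label{eq:deriv}
\frac{\partial\xi}{\partial\sigma_j}=\lambda(\rho r_j-1)\,e^{-a(\sigma_n-\sigma_j)}\prod_{l=j+1}^n\rho r_l,\qquad j<n .
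\end{equation}

\begin{lemma}\label{lem:bottle}
Let $V(\psi)<0$ and $0<\omega\le|V(\psi)|$. Let $E\in\mathcal F_{\sigma_n}$ be an event on which $\sigma_n\le t$ and $\Phi^0\le\psi$ throughout $[0,\sigma_n]$. Suppose that
\begin{equation}\label{eq:ball}
\P_0\big(E\cap\{G(\phi,\xi)<\omega\}\,\big|\,W\big)\le\frac{\P_0(E)}{4M}
\end{equation}
for each value of $W$ and each value $\phi$ that $\xi$ takes on $E$ together with it. Then every detector with at most $M$ states satisfies
\[
R_\tau-R^*\ge\tfrac14\,c\,e^{-\lambda t}\,\P_0(E)\,\omega .
\]
\end{lemma}

\begin{proof}
Let $Q$ be the state of the detector after the $n$th claim, with $Q=\varnothing$ if the alarm has already sounded. Let $\tau^q$ be the alarm time of the detector started in $q$. Put $\ell(\phi,q)=J(\phi,\tau^q)-V(\phi)$ and $\ell(\phi,\varnothing)=|V(\psi)|$. By the strong Markov property and (\ref{eq:dpp}) at $\tau\wedge\sigma_n$,
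\begin{align*}
J(0,\tau)-V(0)&\ge\E_0\big[e^{-\lambda\tau}|V(\Phi^0_\tau)|;\,\tau<\sigma_n\big]+\E_0\big[e^{-\lambda\sigma_n}\ell(\xi,Q);\,\tau\ge\sigma_n\big]\\
&\ge e^{-\lambda t}\,\E_0[\ell(\xi,Q);\,E].
\end{align*}
Under $\P_0(\cdot\,|\,E)$, let $\xi'$ be a conditionally independent copy of $\xi$ given $(W,Q)$. Summing (\ref{eq:ball}) over the at most $M+1$ values of $Q$ shows that $G(\xi',\xi)<\omega$ has probability at most $(M+1)/4M\le1/2$. Outside this event, $\ell(\xi,Q)+\ell(\xi',Q)\ge\omega$ by (\ref{eq:common}), or trivially if $Q=\varnothing$. The two terms have the same law, so $\E_0[\ell(\xi,Q)\,|\,E]\ge\omega/4$.
\end{proof}

\begin{remark}
The proof allows $Q$ to be any function of the past, and $\tau^q$ to depend on $W$ and on an independent random seed. So all the lower bounds also hold for randomized detectors that can consult, free of charge, the calendar time, the number of claims and all past claim sizes.
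\end{remark}

\subsection{Arbitrary Delay Cost}

Claims that arrive very early do not set off the optimal alarm, whatever the value of $c$. Their timing must nevertheless be remembered.

\begin{proposition}\label{prop:early}
Let $k\ge1$ and $H\triangleq h_{k-1}/2>0$. Every detector with $M$ states satisfies
\[
R_\tau-R^*\ge H^{Ck}M^{-2/k},
\]
where $C$ depends on neither $k$ nor $M$.
\end{proposition}

\begin{proof}
We use the base point $0$. Let $n=k+1$ and $\delta=H^{C_0}$, where $C_0$ is a large constant. The constants $C$ in this proof do not depend on $C_0$. Since $H\le2^{-k}$, a factor $C^k$ is bounded by a fixed power of $1/H$.

Choose $r_0\in[1,\bar r]$ such that the moderate sizes with $|r(y)-r_0|\le\delta$ have $\beta_0$-measure at least $\kappa\delta$. Let $E$ be the event that the first $n$ claims have such sizes and that $\sigma_j=\delta(j-1+s_j)$ with $s_j\in(0,1)$ for $j\le n$. Then $\P_0(E)\ge\delta^{Ck}$. Given $W$ and $E$, the vector $s=(s_1,\dots,s_k)$ is uniform on the unit cube. By (\ref{eq:small}), the path on $E$ stays below $C^k\delta$, even if it is continued for a time $\delta$ with at most $k$ further claims, all moderate. For large $C_0$ this bound is smaller than $\psi$ and $\delta_0$.

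Fix $W$, and let $\xi,\xi'$ correspond to two points $s,s'$ of the cube. Put $\Delta=\xi-\xi'$, $d=|s-s'|$ and $G=G(\xi,\xi')$. By (\ref{eq:deriv}), in the supremum norm,
\begin{equation}\label{eq:poly}
\Delta=\delta\lambda(\rho r_0-1)P+O(C^k\delta^2d),\qquad P\triangleq\sum_{j=1}^k(s_j-s_j')(\rho r_0)^{n-j}.
\end{equation}
Clearly $\|P\|_\infty\le C^kd$. The polynomial $P/\rho$ has degree less than $k$. Expand it in the orthogonal polynomials with norms $h_0,\dots,h_{k-1}$. The coefficients of this expansion are at most $\|P\|_2/H$ in modulus. The orthogonal polynomials have their zeros in $I$, so their own coefficients in powers of $\rho$ are at most $C^k$ in modulus. It follows that $\|P\|_2\ge C^{-k}Hd$, and (\ref{eq:poly}) gives
\begin{equation}\label{eq:signal}
\av{wP\Delta}\ge C^{-k}\delta H^2d^2-C^k\delta^2d^2 .
\end{equation}

For $1\le i\le k$, consider the event that the next $\delta$ units of time contain exactly $i$ claims, all moderate. Its probability is at least $\delta^{Ck}$. By (\ref{eq:prop}), at some outcome in this event the two resulting states have a gap of at most $\delta^{-Ck}G$. Their difference is $\rho^ie^{-a\delta}\Delta$ times a scalar that is at least one. Proposition~\ref{prop:curv} and $\|\Delta\|_\infty\le C^k\delta d$ therefore yield
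\[
|\av{w\rho^i\Delta}|\le\delta^{-Ck}\sqrt G+C^k\delta^2d .
\]
Combining these inequalities with the coefficients of $P$, we get
\[
\av{wP\Delta}\le C^kd\big(\delta^{-Ck}\sqrt G+\delta^2d\big).
\]
Compare this with (\ref{eq:signal}). For large $C_0$ the terms in $\delta^2$ are absorbed, and $G\ge\delta^{C_1k}d^2$.

Let $\omega=\delta^{(C_1+2C_2)k}M^{-2/k}$. Then $G<\omega$ confines $s$ to a ball of radius $\delta^{C_2k}M^{-1/k}$ about $s'$. Its volume is at most $\P_0(E)/4M$ if $C_2$ is large. Lemma~\ref{lem:bottle} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
If the support has at least $k$ points, then $h_{k-1}>0$, and Proposition~\ref{prop:early} shows that $\eps^{k/2}M(\eps)$ is bounded below. If the support is infinite, this holds for every $k$. If it has exactly $k$ points, Proposition~\ref{prop:kup} gives the matching upper bound.
\end{proof}

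\subsection{Small Delay Cost}

The early claims used above have probability at most $e^{-\kappa k^2}$. Under (\ref{eq:H}) we can use sparse paths instead, whose probability is at least $e^{-Ck}$. Their claim times are no longer close to a lattice. To handle this we use Nazarov's form of Tur\'an's inequality \cite{nazarov}: if $p(s)=\sum_{j=1}^kc_je^{a_js}$ with real $a_j$, and $A\subset[0,1]$ has measure $|A|>0$, then
\begin{equation}\label{eq:naz}
\sup_{[0,1]}|p|\le e^{\max_j|a_j|}\big(C/|A|\big)^{k-1}\sup_A|p|,
\end{equation}
with an absolute constant $C$.

\begin{lemma}\label{lem:spread}
Assume (\ref{eq:H}). Let $L\ge2$, $k=k(e^{-L})$ and $n=k+1$. There is an event $E\in\mathcal F_{\sigma_n}$ with $\P_0(E)\ge e^{-CL}$, on which $\sigma_n\le CL$ and the path is sparse, such that
\[
\P_0\big(E\cap\{\|\xi-\phi\|_2\le\delta^2\}\,\big|\,W\big)\le(e^{CL}\delta)^{k/2}
\]
for every $\phi\in\K$ and every $\delta$ that is the reciprocal of a positive integer.
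\end{lemma}

\begin{proof}
Note that $k\le2L$, and that $h_i>e^{-L}$ for $i<k$. Let $E_0$ be the event that the first $n$ claims are moderate, that $\sigma_n\in[nb,nb+1]$, and that
\[
\sigma_{n-i}=\sigma_n-ib+s_i,\qquad s_i\in[0,1],\quad i=1,\dots,k .
\]
Such paths are sparse, and $\P_0(E_0)\ge e^{-Ck}$. Put $v_i=1/r_{n-i}$. Given $E_0$, the variables $s_1,\dots,s_k,v_1,\dots,v_k$ are independent. The $s_i$ are uniform, and the $v_i$ have a common law on $[1/\bar r,1]$.

By (\ref{eq:deriv}), $\partial\xi/\partial s_i$ is a scalar, at least $\lambda$, times
\[
f_i\triangleq(\rho-v_i)e^{as_i}u^i,\qquad u\triangleq\rho e^{-ab}.
\]
The choice of $b$ gives $\bar ru\le1$ and $|u'|=u\,(b-1/\nu)\ge\kappa$ on $I$. In particular, the derivatives $\partial^2\xi/\partial s_i^2$ are bounded by $C$. The mixed second derivatives vanish.

\emph{Step 1: the Gram determinant.} By Andr\'eief's identity,
\[
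\mathcal G\triangleq\det\big(\av{f_if_j}\big)=\frac1{k!}\int\det\big(f_i(\nu_j)\big)^2\,\gamma(d\nu_1)\cdots\gamma(d\nu_k).
\]
Fix $v_0$ in the support of the law of $v_1$, and first set all $(s_i,v_i)=(0,v_0)$. The inner determinant is then $\prod_j(\rho(\nu_j)-v_0)u(\nu_j)$ times the Vandermonde determinant of the $u(\nu_j)$. Heine's formula \cite{szego} states that
\[
\frac1{k!}\int\prod_{i<j}\Big(\frac{\nu_i-\nu_j}{|I|}\Big)^2\gamma(d\nu_1)\cdots\gamma(d\nu_k)=\prod_{i=0}^{k-1}h_i^2 .
\]
Hence $\mathcal G\ge C^{-k^2}e^{-2kL}\ge e^{-CkL}$ at this point.

Now restore the random variables one at a time. We claim that, whatever the values of the others, each restoration divides $\mathcal G$ by at most $C^k$ with probability at least $\kappa$.

For $v_i$ there is nothing to prove if its law is degenerate. Otherwise fix two disjoint closed subintervals of $[1/\bar r,1]$ of positive probability. The number $\sqrt{\mathcal G}$ is the norm of a vector that is affine in $v_i$. Its value at $v_0$ is a combination, with bounded coefficients, of its values at any two points taken from the two intervals. So on at least one of the intervals, $\mathcal G$ is everywhere at least $\kappa$ times its value at $v_0$.

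As a function of $s_i$, the inner determinant is an exponential sum with at most $k$ terms. By (\ref{eq:naz}), its square is at least $C_1^{-k}$ times its square at $0$, except on a set of measure at most $1/4$. Integrating over the $\nu_j$, we get
\[
\int_A\mathcal G\,ds_i\ge\tfrac14C_1^{-k}\,\mathcal G\big|_{s_i=0}\qquad\text{whenever }|A|\ge\tfrac12 .
\]
So the set of $s_i$ on which $\mathcal G$ is smaller than the right side has measure less than $1/2$. This proves the claim.

Consequently $E\triangleq E_0\cap\{\mathcal G\ge e^{-CkL}\}$ has probability at least $\kappa^{2k}\P_0(E_0)\ge e^{-CL}$.

\emph{Step 2: small balls.} Fix $W$ and cut $[0,1]^k$ into cubes of side $\delta$. Consider a cube that contains a point $s^0$ belonging to $E$. On this cube,
\[
\xi(s)=\xi(s^0)+\mathbf D(s-s^0)+O(k\delta^2),
\]
where the linear map $\mathbf D:\R^k\to L^2(\gamma)$ has singular values $\varsigma_i$ with $\prod_i\varsigma_i^2\ge\lambda^{2k}\mathcal G\ge e^{-CkL}$. Any two points $s,s'$ of the cube at which $\|\xi-\phi\|_2\le\delta^2$ satisfy $\|\mathbf D(s-s')\|_2\le Ck\delta^2$. So these points lie in a box, aligned with the singular vectors, with sides
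\[
\min\big(\sqrt k\,\delta,\ Ck\delta^2/\varsigma_i\big)\le\delta\,\big(Ck^{3/2}\delta/\varsigma_i\big)^{1/2}.
\]
The volume of this box is at most $\delta^k(e^{CL}\delta)^{k/2}$. Sum over the $\delta^{-k}$ cubes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
It remains to prove (\ref{eq:low}). For large $L$, take $k$ and $E$ from Lemma~\ref{lem:spread}. Let $\delta=1/\lceil e^{C_2L}\rceil$, with $C_2$ so large that the bound of that lemma is at most $\frac14e^{-kL}\P_0(E)$.

On $E$ we have $\xi\le\psi$. By (\ref{eq:Phi}), $\xi$ is an entire function of $\nu$, and it is bounded by $e^{CL}$ on $\mathcal D$ because $n$ and $\sigma_n$ are at most $CL$. Let $\Delta$ be the difference of two such states. If $\|\Delta\|_2>\delta^2$, then $\|\Delta\|_1\ge\delta^4/\|\psi\|_\infty$. Proposition~\ref{prop:sep}, with a constant multiple of $L$ in place of $L$, then gives $G\ge\omega\triangleq e^{-C_3L}$.

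Thus (\ref{eq:ball}) holds for all $M\le e^{kL}$. By Lemma~\ref{lem:bottle}, every detector with at most $e^{kL}$ states has excess risk greater than $e^{-C_4L}$. In other words,
\[
\log M(e^{-C_4L})>L\,k(e^{-L}),
\]
which is (\ref{eq:low}). The last assertion of the theorem follows from Lemma~\ref{lem:h}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Let $L=\log(1/\eps)$. By Lemma~\ref{lem:h} and Proposition~\ref{prop:early},
\[
\log M(\eps)\ge\frac k2\,(L-Ck^2)\qquad\text{for all }k\ge1 .
\]
Taking $k=\lfloor\sqrt{L/2C}\rfloor$ gives $\log M(\eps)\ge\kappa L^{3/2}$, for every $c$ and $\lambda$. With Proposition~\ref{prop:record}, this proves (ii).

For (i), note that $V(\rho m)<0$ exactly when some $\tau$ satisfies
\[
c\,\E_0\int_0^\tau e^{-\lambda t}\av{\Phi_t^{\rho m}}\,dt<\E_0(1-e^{-\lambda\tau}).
\]
The set of such $c$ is an open interval $(0,c^*)$, and Lemma~\ref{lem:V}(i) gives the stated bounds on $c^*$. For $c<c^*$, Theorem~\ref{thm:general} applies. For $c\ge c^*$ we have $V(\rho m)=0$, and Proposition~\ref{prop:record} matches the lower bound just proved.
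\end{proof}

\begin{remark}
The lower bounds also limit numerical methods. By Lemma~\ref{lem:layers}, a family $\mathcal A$ of continuous affine majorants that approximates $V$ uniformly within $\eps$ yields $M(C\eps)\le C|\mathcal A|\log(1/\eps)$. Under (\ref{eq:H}) and for a prior that is not singular, such a family therefore has at least $\exp(\kappa\log^2(1/\eps))$ members.
\end{remark}

\section{Conclusion}

The dimension of the sufficient statistic reflects a real cost when the claim rate rises to an unknown, bounded value. With finitely many possible rates, each one costs half a bit of memory for every bit of accuracy. Under (\ref{eq:H}), an arbitrary prior behaves like a prior with its effective number of atoms, and Gauss quadrature provides a detector of the right size in the sense of Theorem~\ref{thm:general}. When the prior has a density supported above $\mu+\lambda$ and only the rate changes, the number of bits has order $\log^2(1/\eps)$ or $\log^{3/2}(1/\eps)$, according to whether the delay cost is below $c^*$ or not.

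We have not identified the leading constants for priors with infinite support, and our constants are not uniform as $c\to0$. When (\ref{eq:H}) fails, our upper and lower bounds need not match outside the cases of Theorems~\ref{thm:phase} and~\ref{thm:atoms}. Priors that are unbounded, or that allow the rate to fall, are not covered.

\end{document}
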